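# Semidefinite Riccati Recursions in Bit Complexity Nearly Linear in the Horizon, with Application to Horizon-Optimal LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composition methods evaluate all $N$ horizons of an $n$-state time-varying LQR problem in $O(Nn^3)$ arithmetic operations. With semidefinite costs, fixed precision can lose every digit, and exact arithmetic makes the work quadratic in $N$. We show that guaranteed accuracy and nearly linear work are compatible. For rational data of bit length $L$, a deterministic online algorithm computes all iterates of any semidefinite Riccati recursion to $p$ bits, relative to their diagonal entries, in $n^{O(1)}\tilde O(N(L+p))$ bit operations. No stabilizability, detectability, invertibility of the dynamics or bound on conditioning is assumed. This covers LQR and the Kalman filter with positive definite input weights and measurement covariances. The same bound gives the costs of all horizons to relative error $2^{-p}$, provided each terminal cost is positive definite or vanishes on the null space of the running cost. For arbitrary semidefinite terminal costs, these costs and the exact optimal horizon are obtained with $2^{O(n)}$ in place of $n^{O(1)}$. In contrast, any deterministic one-pass horizon search that rewrites its whole memory at every stage needs $\Omega(N^2)$ bit operations in the worst case.

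*Nomenclature*

| Symbol | Meaning |
|---|---|
| $N,\ J_t,\ T^\star$ | maximum horizon, optimal cost for horizon $t$, optimal horizon |
| $L,\ p$ | bit length of the data, requested number of bits |
| $\mathcal N(X)$ | null space of $X$ |
| $X[W]$ | $(I+XW)^{-1}X$ |
| $(U_k,F_k,H_k)$ | coefficients of a Riccati map |
| $Y_t,\ Y_{s,t}$ | probe at time $t$, its pullback to time $s$ |
| $\nu$ | largest number of null spaces among the pullbacks to one time |

## I. INTRODUCTION

When the duration of a task is free, the horizon becomes a decision variable of the optimal control problem. For linear quadratic problems, one backward pass evaluates every horizon if the data are stationary [1]. For time-varying data, HOP [2] composes Riccati maps in a forward pass, assuming positive definite costs. Dinesh and Roy [3] admit semidefinite costs by working in the shifted chart $(P+cI)^{-1}$. The scattering form of the composition [4], [5] also avoids inverting the state costs.

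These results count arithmetic operations, which leaves the accuracy of the computed costs open. The run-time test of [3] checks individual pivots and does not bound the final error. On instances with an unstable, uncontrollable and unpenalized mode, it certifies no horizon beyond about 230. Without the test, relative errors of $4\times10^{13}$ are reported. Exact rational arithmetic removes the error, but its numbers have length proportional to $N$, so the work is again quadratic in $N$.

The same difficulty affects the Riccati recursion itself. Roundoff bounds for Kalman filters depend on conditioning and closed-loop stability [6]. Strict contraction requires controllability and observability hypotheses [7], [8]. Well-conditioned graph bases [9] control the representation of one iterate, but not the later amplification of its error. Recent bit-complexity bounds for general linear systems depend on the logarithm of the condition number [10], which here can be proportional to $N$. We know of no earlier subquadratic bit bound for all iterates, or all horizon costs, that is free of such dependence.

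Our method builds on two ideas from exact computation. The first is to process a block of $\ell$ steps at precision proportional to $\ell$, as in the half-GCD algorithm [11] and its descendants [12], [13]. The second is that a fixed linear form takes values on at most $n$ scales when evaluated on short rational vectors. This underlies the rounding theorem of Frank and Tardos [14], and a related use of rational approximation gives fast exact comparisons of path lengths [15]. The Riccati map, however, is nonlinear, and linearizing it through its minors takes dimension exponential in $n$. We obtain polynomial dependence on $n$ from the structure of the null spaces of the cost-to-go.

This work makes three contributions:

1. *Exchange charts.* We store a Riccati matrix through its Gram matrix in a basis of previously queried directions. A direction that fails a certification test is exchanged into the basis. Each chart fails fewer than $n^2$ times, however ill-conditioned the matrix is (Lemma 3). One chart serves all cost-to-go matrices that share a null space (Lemma 4).
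2. *Nearly linear bit complexity.* We compute all iterates of every semidefinite Riccati recursion, with a forward error guarantee, in $n^{O(1)}\tilde O(N(L+p))$ bit operations (Theorem 1, Corollaries 1 and 2). All horizon costs follow under a rank condition on the terminal costs (Theorem 2). Without that condition we obtain the costs and the exact optimal horizon at a cost exponential in $n$ (Theorem 3).
3. *Limits.* Deterministic one-pass horizon search needs $\Omega(N)$ bits of memory (Proposition 2). Removing the rank condition from Theorem 2 would give a fast algorithm for batches of floating-point determinants with long exponents (Proposition 3).

Section II fixes the problem and the model of computation. Section III develops the algorithm, Section IV studies its limits, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Horizon-Optimal Time-Varying LQR

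Let $x_{k+1}=A_kx_k+B_ku_k$, with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $x_0$ given. We take $n\ge\max(m,2)$. For $1\le t\le N$, let

$$J_t=\min_u\ \tfrac12x_t^\top Q_T^{(t)}x_t+\tfrac12\sum_{k=0}^{t-1}\big(x_k^\top Q_kx_k+u_k^\top R_ku_k\big)+wt, \tag{1}$$

where $Q_k,Q_T^{(t)}\succeq0$, $R_k\succ0$ and $w\ge0$. The optimal horizon $T^\star$ is the smallest minimizer of $J_t$.

For symmetric $X,W$ with $I+XW$ invertible, define the symmetric matrix
$$X[W]=(I+XW)^{-1}X=X(I+WX)^{-1}.$$
With $D_k=B_kR_k^{-1}B_k^\top$, dynamic programming gives $J_t=\frac12x_0^\top P_0^{(t)}x_0+wt$, where

$$P_t^{(t)}=Q_T^{(t)},\qquad P_k^{(t)}=Q_k+A_k^\top P_{k+1}^{(t)}[D_k]A_k. \tag{2}$$

### B. Bit Complexity and Accuracy

A rational matrix or vector has *length* at most $b$ if it is an integer array divided by one positive integer, with all these integers at most $2^b$ in magnitude. The data are given in this form with length at most $L$. The integers $N,L,p\ge1$ are known in advance. The notation $\tilde O$ hides factors polylogarithmic in $N,n,L,p$.

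We use fast integer arithmetic [16] and fraction-free elimination [17]. For matrices of order $O(n)$ and length $b$, products, inverses, pseudoinverses, reduced echelon forms and reduction to lowest terms cost $n^{O(1)}\tilde O(b)$ bit operations. The results have length $n^{O(1)}b$.

An *$\eta$-approximation* of $\Sigma\succeq0$ is a symmetric floating-point matrix $\hat\Sigma$ with

$$|\hat\Sigma_{ij}-\Sigma_{ij}|\le\eta\sqrt{\Sigma_{ii}\Sigma_{jj}}\quad\text{for all } i,j. \tag{3}$$

Exponents are stored in binary. Diagonal entries thus have relative error at most $\eta$, and zero rows are exact. By Cauchy–Schwarz, the sum of two $\eta$-approximations satisfies (3) for the sum of the matrices. If $\eta\le1$, rounding the entries to relative error $\eta'$ adds at most $2\eta'$ to $\eta$.

### C. Riccati Maps and Their Composition

This subsection collects standard algebra. Whenever their right sides are defined, we have the identities

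$$(FXF^\top)[W]=F\,X[F^\top WF]\,F^\top, \tag{4}$$

$$(X+E)[W]=X[W]+\Psi\,E\big[W[X]\big]\,\Psi^\top,\qquad \Psi=(I+XW)^{-1}. \tag{5}$$

Identity (4) is the push-through rule, and its two sides are defined simultaneously. For (5), note that $W[X]=W\Psi$ and $I+(X+E)W=(I+EW\Psi)\Psi^{-1}$. Then substitute into
$$(X+E)[W]-X[W]=(I+(X+E)W)^{-1}E\,\Psi^\top.$$

**Lemma 1 (Order properties).** Let $X,H,Y\succeq0$ and $\gamma\ge1$.

(a) $X[H]\succeq0$ is defined, $\mathcal N(X[H])=\mathcal N(X)$, and $H\,X[H]\,H\preceq H$.

(b) $X[Y]=(X[H])[Y-H]$.

(c) If $H\preceq\gamma Y$, then $X[Y]\preceq\gamma X[H]$.

*Proof.* By (4), $X[H]=X^{1/2}(I+S^\top S)^{-1}X^{1/2}$ with $S=H^{1/2}X^{1/2}$. Together with $S(I+S^\top S)^{-1}S^\top\preceq I$, this gives (a). Part (b) follows from $I+X[H](Y-H)=(I+XH)^{-1}(I+XY)$. For (c), invert $I+X^{1/2}HX^{1/2}\preceq\gamma(I+X^{1/2}YX^{1/2})$. ∎

A *stage* is a triple $(U,F,H)$ with $U,H\succeq0$. It acts by $\mathcal R(X)=U+F\,X[H]\,F^\top$. A *semidefinite Riccati recursion* is

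$$X_{k+1}=U_k+F_k\,X_k[H_k]\,F_k^\top,\qquad X_0\succeq0,\quad 0\le k<N. \tag{6}$$

For $Y\succeq0$, applying (5), (4) and Lemma 1(b) in turn gives

$$\mathcal R(X)[Y]=U[Y]+\tilde F\,X\big[H+F^\top Y[U]F\big]\,\tilde F^\top,\qquad \tilde F=(I+UY)^{-1}F. \tag{7}$$

Hence stage 1 followed by stage 2 is again a stage, with the coefficients known from [4], [5]:

$$U=U_2+F_2U_1[H_2]F_2^\top,\quad F=F_2(I+U_1H_2)^{-1}F_1,\quad H=H_1+F_1^\top H_2[U_1]F_1. \tag{8}$$

**Lemma 2 (Length of a composition).** The triple obtained by (8) from $\ell$ consecutive stages of length $L$ is independent of the bracketing. It has length $O(n\ell(L+\log n))$.

*Proof.* For the stages $s\le k<t=s+\ell$, consider
$$\xi_{k+1}=F_k\xi_k-U_k\lambda_{k+1},\qquad \lambda_k=H_k\xi_k+F_k^\top\lambda_{k+1}.$$
For two stages, the intermediate pair $(\xi,\lambda)$ is uniquely determined by the initial $\xi$ and the final $\lambda$, because $I+U_1H_2$ is invertible. Eliminating it leaves equations of the same form with coefficients (8). By induction over any bracketing, the system has a unique solution for given $\xi_s,\lambda_t$, and
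$$\xi_t=F\xi_s-U\lambda_t,\qquad\lambda_s=H\xi_s+F^\top\lambda_t.$$
This determines the triple. There are $2n\ell$ equations. After clearing denominators, each has at most $2n+1$ nonzero coefficients, of magnitude at most $2^{2L}$. Cramer's rule and Hadamard's inequality give the length bound. ∎

## III. EXCHANGE-CHART COMPOSITION

All our applications reduce to one task. At each time $0\le t\le N$ we receive a *probe* $Y_t\succeq0$ and a matrix $Z_t$ with at most $n$ columns, and we must approximate $Z_t^\top X_t[Y_t]Z_t$. The zero probe asks for $X_t$ itself.

Identity (7) turns such a query into a query about an earlier iterate $X_s$. The new data have length proportional to $t-s+1$, however long $X_s$ is. We will show that a few approximate Gram matrices derived from $X_s$ answer all of these queries.

### A. Null Spaces of the Pulled-Back Probes

Define

$$Y_{t,t}=Y_t,\qquad Y_{s,t}=H_s+F_s^\top Y_{s+1,t}[U_s]F_s. \tag{9}$$

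By (8), $Y_{s,t}$ is the $H$-coefficient of stages $s,\dots,t-1$ followed by the stage $(0,I,Y_t)$. Lemma 2 therefore bounds its length. It also shows that if $(U,F,H)$ is the triple of stages $s_0,\dots,s-1$, then

$$Y_{s_0,t}=H+F^\top Y_{s,t}[U]F. \tag{10}$$

The running time will depend on
$$\nu=\max_s\ \#\{\mathcal N(Y_{s,t}):s\le t\le N\}.$$
Let $\Phi_{k,s}=F_{k-1}\cdots F_s$, with $\Phi_{s,s}=I$. The unobservable subspace of stages $s,\dots,t-1$ is
$$\mathcal O_{s,t}=\{\xi:\ H_k\Phi_{k,s}\xi=0\text{ for }s\le k<t\}.$$

**Proposition 1 (Few null spaces).** Let $d\ge1$. Suppose that for every $t\le N-d$, either $Y_t\succ0$ or $Y_t$ vanishes on $\mathcal O_{t,t+d}$. Then $\nu\le(n+1)(d+2)$.

*Proof.* Both terms in (9) are semidefinite, and $\mathcal N(Y[U])=\mathcal N(Y)$. By induction,
$$\mathcal N(Y_{s,t})=\{\xi\in\mathcal O_{s,t}:\ Y_t\Phi_{t,s}\xi=0\}.$$
Fix $s$. If $Y_t\succ0$, this space equals $\mathcal O_{s,t}\cap\mathcal N(\Phi_{t,s})$. These intersections increase with $t$, since a free motion that reaches zero stays there. They take at most $n+1$ values.

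If $Y_t$ vanishes on $\mathcal O_{t,t+d}$, then $\mathcal O_{s,t+d}\subseteq\mathcal N(Y_{s,t})\subseteq\mathcal O_{s,t}$. The spaces $\mathcal O_{s,t}$ decrease with $t$ and change at most $n$ times. So, apart from at most $nd$ values of $t$, the null space equals $\mathcal O_{s,t}$, which takes at most $n+1$ values. The times $t>N-d$ add at most $d$ further spaces. ∎

### B. Exchange Charts and Certification

Fix $X^\circ\succeq0$ and write $|z|=(z^\top X^\circ z)^{1/2}$, which is a seminorm. Let $\mathcal V_b$ be the finite set of rational $n$-vectors of length at most $b$, and put
$$\Delta=n!\,2^{(n+1)b},\qquad \theta=1/(12n^2\Delta^4).$$
Suppose a vector of $\mathcal V_b$ is expanded in a basis drawn from $\mathcal V_b$. By Cramer's rule, every coefficient has magnitude at most $\Delta$.

A *chart* is a basis $V=[v_1,\dots,v_n]$ drawn from $\mathcal V_b$, together with an $\eta$-approximation $\hat\Gamma$ of $V^\top X^\circ V$. We require $\eta\le\theta/(8n^2)$.

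For $z=V\alpha$ and $z'=V\alpha'$ in $\mathcal V_b$, we compute $\alpha,\alpha'$ exactly. We then evaluate
$$q(z,z')\approx\alpha^\top\hat\Gamma\alpha',\qquad \tau_i(z)\approx\alpha_i^2\hat\Gamma_{ii}$$
in floating point with $O(\log(n/\eta))$ bits. Let $\omega(z)=\max_i|\alpha_iv_i|$. The error inherited from $\hat\Gamma$ is at most $n^2\eta\,\omega(z)\omega(z')$, and we choose the precision so that rounding adds no more than this. Thus

$$\big|q(z,z')-z^\top X^\circ z'\big|\le2n^2\eta\,\omega(z)\omega(z'). \tag{11}$$

Likewise, each $\tau_i(z)$ is within a factor 2 of $|\alpha_iv_i|^2$.

Call $z$ *certified* if $q(z,z)\ge\theta\max_i\tau_i(z)$. If $z$ is not certified, an *exchange* replaces $v_i$ by $z$, for an index $i$ maximizing $\tau_i(z)$. It then obtains a new $\eta$-approximation $\hat\Gamma$ for the new basis.

**Lemma 3 (Exchange).**

(i) If the columns of $Z$ lie in $\mathcal V_b$ and are all certified, the values $q$ form an $(8n^2\eta/\theta)$-approximation of $Z^\top X^\circ Z$.

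(ii) An exchange produces a basis. Whichever vectors of $\mathcal V_b$ are tested, fewer than $n^2$ exchanges occur in total.

*Proof.* (i) We have $2n^2\eta\le\theta/4$. By (11), a certified $z$ satisfies
$$|z|^2\ge\tfrac\theta2\omega(z)^2-\tfrac\theta4\omega(z)^2=\tfrac\theta4\omega(z)^2.$$
Substitute this bound for $z$ and $z'$ into (11).

(ii) Let $z$ be uncertified. Then $\omega(z)>0$, since otherwise both sides of the test vanish. The chosen index satisfies $|\alpha_iv_i|^2\ge\omega(z)^2/4$. Hence $\alpha_i\ne0$, and the exchange produces a basis. By (11),

$$|z|^2<2\theta\,\omega(z)^2+\tfrac\theta4\omega(z)^2\le12\,\theta\Delta^2|v_i|^2=\frac{|v_i|^2}{(n\Delta)^2}. \tag{12}$$

For the analysis only, choose $g_1,\dots,g_n$ greedily, with $g_j$ minimizing $|\cdot|$ over $\mathcal V_b\setminus\operatorname{span}(g_1,\dots,g_{j-1})$. Then $|g_1|\le\dots\le|g_n|$. For nonzero $y\in\mathcal V_b$, let $j(y)$ be the least $j$ with $y\in\operatorname{span}(g_1,\dots,g_j)$. The greedy choice and the coefficient bound give
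$$|g_{j(y)}|\le|y|\le n\Delta\,|g_{j(y)}|.$$
With (12), this yields
$$|g_{j(z)}|\le|z|<|v_i|/(n\Delta)\le|g_{j(v_i)}|,$$
so $j(z)<j(v_i)$. Every exchange therefore lowers $\sum_ij(v_i)$, an integer between $n$ and $n^2$. ∎

### C. Transport Between Probes

The next lemma lets one chart serve every probe with a given null space. Its loss of accuracy does not depend on $X$.

**Lemma 4 (Transport).** For all $n,b$ there is a power of two $\gamma$, with $\log\gamma=n^{O(1)}b$, that has the following property. Let $X\succeq0$, and let $Y^\circ,Y\succeq0$ have length at most $b$ and equal null spaces. Let $Z$ have at most $n$ columns, put $\bar Z=[Y^\circ,\ Z]$, and let $1/\eta\ge\gamma^{16}$ be an integer. From $Y^\circ$, $Y$ and an $\eta$-approximation $\hat\Sigma$ of
$$\Sigma=\bar Z^\top X[Y^\circ]\bar Z,$$
one can compute a $\gamma^{16}\eta$-approximation of $Z^\top X[Y]Z$. This takes $n^{O(1)}\tilde O(b+\log(1/\eta))$ bit operations and $O(n^2)$ operations on exponents.

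*Proof.* *Exact formula.* Put $W=(Y^\circ)^+(Y-Y^\circ)(Y^\circ)^+$ and $\bar W=\operatorname{diag}(W,0)$. The ranges of $Y$ and $Y^\circ$ agree, so $\bar Z\bar W\bar Z^\top=Y-Y^\circ$. By (4) and Lemma 1(b),

$$\Sigma[\bar W]=\bar Z^\top X[Y]\bar Z. \tag{13}$$

The lower right block of (13) is the required matrix.

*Choice of $\gamma$.* The nonzero eigenvalues of a semidefinite integer matrix have a positive integer product. Hence those of $Y$ and $Y^\circ$ lie between $2^{-b}(n2^b)^{-n}$ and $n2^b$. We can therefore choose $\gamma\ge12n$ of the stated size, depending only on $n$ and $b$, such that
$$\gamma^{-1}Y^\circ\preceq Y\preceq\gamma Y^\circ,\qquad\|Y^\circ\|\le\gamma,\qquad\|W\|\le\gamma.$$
Lemma 1(c) and (13) give

$$\gamma^{-1}\Sigma\preceq\Sigma[\bar W]\preceq\gamma\Sigma. \tag{14}$$

*Scaling.* A column of $Z$ with $\hat\Sigma_{ii}=0$ has $\Sigma_{ii}=0$. By (14) its row in the answer is zero, so we set it aside. Define a diagonal matrix $S$ as follows.

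- For a column of $Y^\circ$, take $S_{ii}=\gamma$. Lemma 1(a) gives $\Sigma_{ii}\le Y^\circ_{ii}\le S_{ii}^2$.
- For a remaining column of $Z$, take a power of two with $2\hat\Sigma_{ii}\le S_{ii}^2<8\hat\Sigma_{ii}$. Then $\Sigma_{ii}\le S_{ii}^2\le12\Sigma_{ii}$.

Let $\Sigma_*=S^{-1}\Sigma S^{-1}$ and $W_*=S\bar WS=\gamma^2\bar W$. By (4), $\Sigma_*[W_*]=S^{-1}\Sigma[\bar W]S^{-1}$. Since $\operatorname{tr}\Sigma_*\le2n$, (14) gives $\|\Sigma_*[W_*]\|\le\gamma^2$. It also shows that the diagonal entries of $\Sigma_*[W_*]$ belonging to $Z$ are at least $1/(12\gamma)\ge\gamma^{-2}$. As $\|W_*\|\le\gamma^3$, the matrix
$$\Psi=(I+\Sigma_*W_*)^{-1}=I-\Sigma_*[W_*]\,W_*$$
satisfies $\|\Psi\|\le\gamma^6$ and $\|W_*\Psi\|\le\gamma^9$.

*Evaluation.* Round the entries of $S^{-1}\hat\Sigma S^{-1}$ to multiples of $\eta$. The result is a symmetric matrix $\Sigma_*+E$ of length $O(\log(1/\eta))$, with $\|E\|\le4n\eta\le\gamma\eta$. Thus $\|EW_*\Psi\|\le\frac12$. By (5), $(\Sigma_*+E)[W_*]$ is defined, and
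$$\big\|(\Sigma_*+E)[W_*]-\Sigma_*[W_*]\big\|\le2\|\Psi\|^2\|E\|\le2\gamma^{13}\eta.$$
Compute it exactly, round its lower right block to relative error $\eta$, and undo the scaling in the exponents. The error in the sense of (3) is at most $2\gamma^{15}\eta+2\eta\le\gamma^{16}\eta$. ∎

### D. The Algorithm

Place the times $0,\dots,N$ at the leaves of a complete binary tree with at most $2N$ leaves. A node $\mathcal I$ of height $h$ is an interval $[s,s+2^h)$, and $s$ is its *anchor*. Once all stages of an interval have been read, we compute its triple exactly from those of its halves. Exact matrices are kept in lowest terms.

A *query* at $\mathcal I$ is a pair $(Y,Z)$, where $Y=Y_{s,t}$ for some $t\in\mathcal I$ and $Z$ has at most $n$ columns. It asks for $Z^\top X_s[Y]Z$. For each null space it has met, the node stores the first probe $Y^\circ$ with that null space and a chart for $X^\circ=X_s[Y^\circ]$.

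---

**Algorithm 1.** Exchange-chart composition

At time $t$, output ANSWER$(\{t\},Y_t,Z_t)$ and then read stage $t$.

**ANSWER**$(\mathcal I,Y,Z)$

1. Look up the record $(Y^\circ,V,\hat\Gamma)$ of $\mathcal I$ with $\mathcal N(Y^\circ)=\mathcal N(Y)$. If there is none, create it with $Y^\circ=Y$, $V=I$ and $\hat\Gamma=$ FETCH$(\mathcal I,Y^\circ,V)$.
2. While some column of $[Y^\circ,Z]$ is uncertified, exchange it into $V$ and set $\hat\Gamma\gets$ FETCH$(\mathcal I,Y^\circ,V)$.
3. Evaluate the Gram matrix of $[Y^\circ,Z]$ from the chart.
4. Transport it from $Y^\circ$ to $Y$ by Lemma 4, and return the result.

**FETCH**$(\mathcal I,Y,Z)$

1. If $\mathcal I$ is the root, compute $Z^\top X_0[Y]Z$ exactly and return it rounded.
2. Otherwise let $(U,F,H)$ be the triple of the left sibling of $\mathcal I$, or $(0,I,0)$ if $\mathcal I$ is a left child.
3. Return the rounded sum of $Z^\top U[Y]Z$ and
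$$\text{ANSWER}\big(\operatorname{parent}(\mathcal I),\ H+F^\top Y[U]F,\ F^\top(I+YU)^{-1}Z\big).$$

---

**Theorem 1 (Riccati recursion in nearly linear bit complexity).** Let the stages of (6), the probes $Y_t\succeq0$ and the matrices $Z_t$ have length at most $L$. Let $X_0\succeq0$ have length at most $NL$. With the precisions (15), Algorithm 1 returns a $2^{-p}$-approximation of $Z_t^\top X_t[Y_t]Z_t$ for every $t$, using
$$\nu\,n^{O(1)}\,\tilde O\big(N(L+p)\big)$$
bit operations in total. It is deterministic, and it answers at time $t$ before reading stage $t$. The data may depend on earlier answers.

*Proof.* *Lengths.* By (10), FETCH sends a valid query to the parent. By Lemma 2, every probe at height $h$ has length $n^{O(1)}2^hL$, and hence so does the matrix $F^\top(I+YU)^{-1}$ used there.

Each column handled at a node is a unit vector, a column of a probe, or a column of a received query. Passing a column from height $h$ to the parent multiplies it by the matrix above, which adds $n^{O(1)}2^hL$ to its length. Summing over heights gives bounds $b_h=n^{O(1)}2^hL$ on all probes and columns at height $h$, and these bounds can be fixed in advance.

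*Accuracy.* Let $\theta_h,\gamma_h$ be the constants of Lemmas 3 and 4 for $b=b_h$, and set

$$\eta_0=2^{-p},\qquad \eta_{h+1}=\frac{\theta_h\,\eta_h}{32\,n^2\gamma_h^{16}}. \tag{15}$$

Then $\log(1/\eta_{h+1})\le p+n^{O(1)}2^hL$. At height $h$, FETCH rounds to relative error $\eta_{h+1}$.

We show by downward induction on $h$ that ANSWER returns $\eta_h$-approximations. First, FETCH returns a $4\eta_{h+1}$-approximation. At the root this is immediate. Elsewhere, (7) writes the requested matrix as a sum of two semidefinite matrices. The first is computed exactly and rounded, and the second is answered by the parent with accuracy $\eta_{h+1}$. Adding them and rounding gives accuracy $3\eta_{h+1}$.

Since $4\eta_{h+1}\le\theta_h/(8n^2)$, Lemma 3 applies. Step 2 of ANSWER therefore terminates, and step 3 has accuracy $32n^2\eta_{h+1}/\theta_h=\eta_h\gamma_h^{-16}$. Lemma 4 then gives accuracy $\eta_h$.

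*Cost.* A node holds at most $\nu$ charts. The matrix $X_s[Y^\circ]$ underlying a chart never changes. By Lemma 3(ii), each chart thus causes at most $n^2$ calls of FETCH over the whole run, including the call that creates it. Consequently every node receives at most $2\nu n^2$ queries and makes at most $\nu n^2$ exchanges.

Each exact diagonal entry $z^\top X_s[Y]z$ has length $n^{O(1)}NL$, which bounds the scalings in Lemma 4. All exponents therefore have $O(\log(nNL+p))$ bits. Records are kept in a balanced search tree, keyed by the reduced echelon form of $Y^\circ$.

Excluding recursive calls, a query, an exchange or a composition of triples at height $h$ costs $n^{O(1)}\tilde O(2^hL+p)$. There are $O(N/2^h)$ nodes of height $h$ and $O(\log N)$ heights. Summing gives the stated bound. ∎

**Remark 1 (Certification).** The error guarantee holds on every semidefinite instance, and the algorithm need not know $\nu$. Only the running time depends on $\nu$. The time bound is amortized, since a single query may reach the root.

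### E. Riccati Matrices, Gains and the Kalman Filter

**Corollary 1 (Fixed-horizon LQR).** Let the data of (1) have length at most $L$, with no further assumption. Write $P_k=P_k^{(N)}$, and let $K_k$ be the optimal feedback gains. In $n^{O(1)}\tilde O(N(L+p))$ bit operations one can compute, for all $k$:

- a $2^{-p}$-approximation of $P_k$;
- each entry $(K_k)_{ij}$, with error at most $2^{-p}\sqrt{(R_k^{-1})_{ii}(P_k)_{jj}}$;
- each entry of $(P_k+cI)^{-1}$, with error at most $2^{-p}/c$, for any given $c>0$ of length $L$.

*Proof.* Read backward, (2) is (6) with stages $(Q_k,A_k^\top,D_k)$, which have length $n^{O(1)}L$. We use separate runs with the probes $Y_t=0$, $Y_t=H_t$ and $Y_t=I/c$. Each choice satisfies Proposition 1 with $d=1$.

The zero probe gives $P_k$. For the gains,
$$(K_k)_{ij}=f^\top P_{k+1}[D_k]g,\qquad f=B_kR_k^{-1}e_i,\quad g=A_ke_j,$$
and we make one run for each pair $(i,j)$. By (2), $g^\top P_{k+1}[D_k]g\le(P_k)_{jj}$. Also
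$$f^\top P_{k+1}[D_k]f=\big(R_k^{-1}-(R_k+B_k^\top P_{k+1}B_k)^{-1}\big)_{ii}\le(R_k^{-1})_{ii}.$$
The last claim follows from $P[I/c]=cI-c^2(P+cI)^{-1}\preceq cI$. ∎

For filtering, let $x_{k+1}=A_kx_k+\text{noise}$ and $y_k=C_kx_k+\text{noise}$, with at most $n$ outputs. The initial state and the noises are independent and Gaussian, and the noises have zero mean. The prior and process covariances are semidefinite, and the measurement covariances $R_k$ are positive definite. Let $\bar x_t,\Sigma_t$ be the mean and covariance of $x_t$ given $y_0,\dots,y_{t-1}$. Let $\chi_t$ be the sum of the squared normalized innovations before time $t$. Under the model, $\mathbb E\chi_t\le nt$.

**Corollary 2 (Kalman filter).** Let the model and the measurements have length at most $L$. In $n^{O(1)}\tilde O(N(L+p))$ bit operations one can compute online, for all $t\le N$, a $2^{-p}$-approximation of $\Sigma_t$ and each entry $(\bar x_t)_i$ with error at most
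$$2^{-p}\sqrt{(\bar x_t)_i^2+(1+\chi_t)(\Sigma_t)_{ii}}.$$

*Proof.* The covariances obey (6) with $F_k=A_k$ and $H_k=C_k^\top R_k^{-1}C_k$. Apply Theorem 1 with zero probes.

For the means, append a constant state $\sigma$ with a standard normal prior. Give $x_0$ the conditional mean $\sigma\bar x_0$ and conditional covariance $\Sigma_0$, and use the output matrices $[C_k,\ -y_k]$. The filter covariance $X_t$ of this model obeys (6). It does not depend on the observed outputs, so we may take them to be zero.

Given $\sigma$, this is the original model with prior mean and measurements multiplied by $\sigma$. So $x_t$ has conditional mean $\sigma\bar x_t$ and covariance $\Sigma_t$, and the likelihood of $\sigma$ is proportional to $e^{-\sigma^2\chi_t/2}$. Therefore
$$X_t=\begin{bmatrix}\Sigma_t&0\\0&0\end{bmatrix}+\frac1{1+\chi_t}\begin{bmatrix}\bar x_t\\1\end{bmatrix}\begin{bmatrix}\bar x_t\\1\end{bmatrix}^\top,$$
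and $(\bar x_t)_i=(X_t)_{i\sigma}/(X_t)_{\sigma\sigma}$. An $\eta$-approximation with $\eta\le\frac12$ gives this ratio with error at most $4\eta\sqrt{(X_t)_{ii}/(X_t)_{\sigma\sigma}}$. Take $\eta=2^{-p-3}$ and round. ∎

### F. Horizon Search

**Assumption 1 (Terminal costs).** For an integer $d\ge1$ and each $1\le t\le N-d$, one of the following holds:

(a) $Q_T^{(t)}\succ0$;

(b) $Q_T^{(t)}x_t=0$ whenever the free motion from $x_t$ satisfies $Q_kx_k=0$ for $t\le k<t+d$.

This is a condition on null spaces only. It holds with $d=1$ if each terminal cost has full rank or satisfies $\mathcal N(Q_t)\subseteq\mathcal N(Q_T^{(t)})$. These cases include both choices of terminal cost tested on the physical systems of [3]. It holds for all terminal costs if $(A_k,Q_k)$ is observable over every $d$ steps, however weakly. It allows unstable, uncontrollable and unpenalized modes.

**Theorem 2 (All horizon costs).** Let the data of (1) have length at most $L$ and satisfy Assumption 1. Then numbers $\hat J_t$ with $|\hat J_t-J_t|\le2^{-p}J_t$, for all $1\le t\le N$, can be computed in one forward pass using
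$$d\,n^{O(1)}\,\tilde O\big(N(L+p)\big)$$
bit operations. Any minimizer $\hat T$ of $\hat J_t$ satisfies $J_{\hat T}\le(1+2^{2-p})J_{T^\star}$.

*Proof.* Work in dimension $n+1$, and let $e$ be the last unit vector. Set
$$U_k=\operatorname{diag}(D_k,0),\qquad F_k=\operatorname{diag}(A_k,1),\qquad H_k=\operatorname{diag}(Q_k,0).$$
Take $Y_0=0$ and $Y_t=\operatorname{diag}(Q_T^{(t)},0)$. Take $X_0=\mu vv^\top$, with $v=(x_0^\top,1)^\top$ and $\mu>0$.

Comparing (9) with (2) shows that $Y_{s,t}=\operatorname{diag}(P_s^{(t)},0)$. Proposition 1, applied to the upper left blocks, gives $\nu\le(n+1)(d+2)$.

The triple of stages $0,\dots,t-1$ followed by the probe has $Ue=0$, $F^\top e=e$ and $H=Y_{0,t}$. With $j_t=x_0^\top P_0^{(t)}x_0$, identity (4) gives

$$e^\top X_t[Y_t]e=e^\top X_0[Y_{0,t}]e=\frac1{\mu^{-1}+j_t}. \tag{16}$$

By Lemma 2, there is $b=n^{O(1)}NL$ such that each $j_t$ is zero or at least $2^{-b}$. Take $\mu=2^{b+p+4}$. Apply Theorem 1 with accuracy $2^{-p-4}$ and with the length bound enlarged to $n^{O(1)}L+O(p)$.

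The reciprocal of the answer is below $2^{-b-1}$ exactly when $j_t=0$. Otherwise it approximates $j_t$ with relative error at most $2^{-p-2}$. Both terms of $J_t=j_t/2+wt$ are nonnegative, so rounding their sum gives $\hat J_t$. The last claim follows from $(1+2^{-p})/(1-2^{-p})\le1+2^{2-p}$. ∎

For fixed $n$, Assumption 1 can be dropped and ties can be resolved exactly.

**Theorem 3 (Exact optimal horizon).** Let the data of (1) have length at most $L$, with arbitrary semidefinite terminal costs. The exact $T^\star$, and all $J_t$ to relative error $2^{-p}$, can be computed in one forward pass using $2^{O(n)}\tilde O(N(L+p))$ bit operations.

*Proof.* *Linear recursions.* Consider $z_{k+1}=F_kz_k$, with one coordinate constantly equal to 1. Then $X_k=z_kz_k^\top$ obeys (6) with $U_k=H_k=0$, and zero probes give $\nu=1$. Query a vector $a$ together with the unit vector of the constant coordinate. By (3), the off-diagonal entry of the answer approximates $a^\top z_k$ to the requested relative error, and so has its exact sign. Theorem 1 allows $F_k$ to depend on these signs.

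*Linearization.* Let $\pi(X)$ list all minors of $X$, including the empty minor 1. It has $2^{O(n)}$ entries. By the Cauchy–Binet and Laplace expansions, $\pi(FXF^\top)$ and $\pi(X+U)$ are linear in $\pi(X)$. Up to fixed signs, $\pi(X)$ also lists the maximal minors of $[I,\ X]^\top$. Moreover,
$$\begin{bmatrix}I&H\\0&I\end{bmatrix}\begin{bmatrix}I\\X\end{bmatrix}=\begin{bmatrix}I\\X[H]\end{bmatrix}(I+HX).$$
Hence $\det(I+HX)\,\pi(X[H])$ is linear in $\pi(X)$, and this determinant is positive.

Apply this to the recursion in the proof of Theorem 2, with $\mu=1$. We obtain matrices $M_k$ such that the solution of
$$\zeta_0=\pi(X_0),\qquad \zeta_{k+1}=M_k\zeta_k$$
is a positive multiple of $\pi(X_k)$. Each $M_k$ has length $2^{O(n)}L$ and is computed in $2^{O(n)}\tilde O(L)$ operations. Treating the probe in the same way and using (16) gives
$$J_t=\frac{a_t^\top\zeta_t}{c_t^\top\zeta_t},\qquad c_t^\top\zeta_t>0,$$
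for computable vectors $a_t,c_t$ of length $2^{O(n)}(L+\log N)$.

*Running minimum.* Represent the best cost so far as $\alpha/\beta$ with $\beta>0$, and simulate
$$z=(\zeta\otimes\zeta,\ \alpha\zeta,\ \beta\zeta,\ \zeta,\ 1).$$
Each stage acts linearly on $z$. The inequality $J_t<\alpha/\beta$ is the linear sign test $c_t^\top(\alpha\zeta)-a_t^\top(\beta\zeta)>0$. At $t=1$, and whenever this test succeeds, apply the additional linear step
$$\alpha\zeta\gets(a_t^\top\otimes I)(\zeta\otimes\zeta),\qquad \beta\zeta\gets(c_t^\top\otimes I)(\zeta\otimes\zeta).$$
These two blocks may be initialized to zero. The last time at which the step is applied is $T^\star$. The recursion has dimension $2^{O(n)}$ and at most $2N$ steps, so Theorem 1 gives the bound. ∎

## IV. WORST-CASE STUDY

### A. Word Length of a Forward Pass

No choice of shift or coordinates gives a reliable forward pass in bounded memory. The proof is the standard fooling-set argument for equality.

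**Proposition 2 (Memory).** Let $N=2M$. Consider a deterministic algorithm that reads the data once, in order, and always returns a horizon of cost at most $2J_{T^\star}$. For each $k\le M$, it must have at least $2^k$ possible memory states after $k$ stages. This holds already for $n=2$, data of constant length and positive definite terminal costs.

*Proof.* Take $B_k=0$, $Q_k=0$, $w=0$ and the state $(\xi,1)$ with $\xi_0=0$. The first $M$ stages apply $\xi\gets(\xi+a_k)/2$, and the last $M$ apply $\xi\gets2\xi-b_k$, for bits $a_k,b_k$ with $0\le k<M$. Then $\xi_N=a-b$, where $a=\sum_ka_k2^k$ and $b=\sum_kb_k2^{M-1-k}$.

Let $Q_T^{(t)}=4I$ for $t<N$ and $Q_T^{(N)}=\operatorname{diag}(16,1)$. Then
$$2J_t\ge4\ \ (t<N),\qquad 2J_1\le5,\qquad 2J_N=1+16(a-b)^2.$$
So the algorithm returns $N$ if and only if $a=b$. Suppose two different prefixes $(a_0,\dots,a_{k-1})$ lead to the same memory state. Complete both with zeros, and choose $b$ equal to one of the two resulting values of $a$. The two runs return the same horizon, a contradiction. ∎

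A recursion that rewrites its whole memory at each stage therefore needs $\Omega(N^2)$ bit operations in the worst case. Algorithm 1 also stores long numbers, but it works with the longest ones only a few times.

### B. The Role of Assumption 1

Demmel [18] discusses the accurate evaluation of determinants of floating-point matrices whose exponents are written in binary. We know of no polynomial-time algorithm for this problem, even amortized over many instances. Unrestricted terminal costs can encode it.

**Proposition 3 (Determinants).** Suppose the costs of Theorem 2 could be computed in $n^{O(1)}\tilde O(N(L+p))$ bit operations without Assumption 1. Consider any $N\ge2$ nonsingular $r\times r$ matrices with entries $0$ or $\pm2^e$, for integers $0\le e<N$. Then all their absolute determinants could be computed within a factor 2 in $N(r\log 2N)^{O(1)}$ bit operations.

*Proof.* Put $h=\lceil\log_2N\rceil$ and $\vartheta_j=2^{2^j}$ for $0\le j<h$. Let $M$ be one of the matrices. In the linear forms $My$, replace each term $\pm\vartheta_{j_1}\cdots\vartheta_{j_q}y_l$ by $\pm z_q$. Here $z_0,\dots,z_q$ are new unknowns, and we add the rows
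$$z_0-y_l,\qquad z_i-\vartheta_{j_i}z_{i-1}\quad(1\le i\le q).$$
The block of the new unknowns is unit triangular, with Schur complement $M$. The enlarged matrix therefore has determinant $\det M$. Its order is at most $\rho=r+r^2(h+1)$, and its columns have the form $g_l=f_l+\vartheta_{j(l)}f_l'$, where $f_l,f_l'$ have entries $0,\pm1$. Thus $|\det M|=\prod_i\delta_i$, where $\delta_i$ is the distance from $g_i$ to $\operatorname{span}(g_1,\dots,g_{i-1})$.

Now build an LQR instance with $Q_k=0$, $R_k=I$ and $w=0$. Only stage 0 has $B_k\ne0$. It copies an input $u_{lj}$ into a pair of states, for each $l\le\rho$ and $j<h$. Another $h+1$ states start at 1. After $K+N$ further stages with diagonal $A_k$ having entries 1 and 2, the states can be made to equal
$$1,\qquad \vartheta_j,\qquad a_{lj},\qquad\vartheta_ja_{lj},\qquad\text{where } a_{lj}=2^Ku_{lj}.$$
From then on take $A_k=I$.

Assign one later horizon $t$ to each pair $(M,i)$, and give the other horizons zero terminal cost. Choose $Q_T^{(t)}=C^\top C$, where $C$ has entries $0,\pm1$ and $Cx=g_i+\sum_{l<i}a_{l,j(l)}g_l$. Then
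$$2J_t=\min_a\ \Big\|g_i+\sum_{l<i}a_lg_l\Big\|^2+4^{-K}\|a\|^2.$$
By Cramer's rule, $\delta_i^{-1}$ and the unregularized least-squares coefficients are at most $2^{\rho^{O(1)}N}$ in magnitude. Some $K=\rho^{O(1)}N$ therefore gives
$$\delta_i^2\le2J_t\le\Big(1+\frac1{4\rho}\Big)\delta_i^2.$$
Costs with relative error $1/(4\rho)$ determine each product $\prod_i\delta_i$ within a factor 2. The instance has $O(\rho h)$ states, $\rho^{O(1)}N$ stages and length $O(\log\rho)$, which gives the bound. ∎

This is a reduction. It does not prove that Assumption 1 is necessary.

## V. CONCLUSION

Every semidefinite Riccati recursion with rational data can be followed to a prescribed forward accuracy with bit complexity nearly linear in its length and polynomial in its dimension, whatever its conditioning. Two counting facts make this possible: the pulled-back probes have few null spaces, and a chart can fail its certification test only a few times. For horizon-optimal LQR, this gives all costs with guaranteed relative error under Assumption 1. In each fixed dimension, it gives the exact optimal horizon of every semidefinite instance.

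The results are asymptotic. The polynomial in $n$ has not been optimized, and the algorithm has not been implemented. Indefinite costs are not covered, because Lemma 4 relies on the semidefinite order. It remains open whether Theorem 3 holds with polynomial dependence on $n$.
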